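# Collapsing invariant models for contingency tables and their dichotomization invariant parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for contingency tables is collapsing invariant if merging levels turns it into the same model for the smaller table. Such models are usually built by attaching parameters to dichotomizations of the variables, as in cumulative link models and in the log-mean linear parameterization. We prove that there is no other way to build them. Up to null sets, an analytic parametric model is collapsing invariant if and only if it has a dichotomization invariant parameterization. The result covers any number of nominal and ordinal variables, variables measured on a common scale, and models with singularities. We also show that a parameter count decides whether, for variables on separate scales, the parameterization can be made one-to-one. As applications, every invariant model for an ordinal response is a generalized cumulative link model, and every invariant equality hypothesis on the association in a two-way table is a model of row and column scores.

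## 1 Introduction

The levels of a categorical variable are often a matter of convention. Adjacent grades of an ordinal scale are joined when counts are small, and rare levels of a nominal variable are pooled with a reference level. A model is easier to interpret if it survives these operations. Darroch (1974) used this requirement to compare definitions of interaction. It is a main motivation for the cumulative link models of McCullagh (1980), and an instance of the consistency that McCullagh (2002) asks of statistical models in general. It is also met by the global cross-ratio model of Dale (1986) and by discrete bi-directed graph models (Drton and Richardson, 2008; Drton, 2009).

Roverato (2013) isolated a corresponding property of parameters. He extended the log-mean linear (LML) parameterization of Roverato et al. (2013) to variables with any number of levels and showed that it is *dichotomization invariant*. Each parameter belongs to one dichotomized marginal table and keeps its value under any collapsing that retains that table. He used this to construct parsimonious submodels, and listed the treatment of ordinal variables among the open questions.

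Parameters of this kind plainly give a model that survives collapsing. It is much less clear whether all such models arise in this way.

**Example 1.1** (*Graded severity*). The severity $Y$ of a disease is graded from $0$ to $k$ in several genotype groups $z$. Under the proportional odds model,
$$\operatorname{logit}\operatorname{pr}(Y\ge i\mid z)=\alpha_i+\beta_z .$$
Joining two grades deletes one threshold $\alpha_i$ and changes nothing else. If the model fits badly, one would like to know which alternatives have the same stability. A hypothesis may tie the probabilities of many grades together through nonlinear equations, and its stability under merging gives no evident reason for thresholds or regression parameters to exist.

In this paper we prove that they always exist. Theorem 3.1 states that every collapsing invariant parametric model has a dichotomization invariant parameterization, up to null sets. The parameters have fixed finite dimensions and are subject to no equality constraints. The functions linking them to the probabilities do not depend on the number of levels. We then determine when the parameterization can be made one-to-one for variables on separate scales. We also show that it can be made locally identifiable on large tables whenever the number of association parameters is bounded.

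We know of no earlier converse for general nonlinear models, but there are related results of three kinds. In statistics, McCullagh (2000) characterized factorial linear models by invariance under selection of levels, and Jansen and Roskam (1986) studied the compatibility of latent trait models with dichotomization. In algebraic geometry, the shift theorems of Draisma et al. (2022) and Bik et al. (2023) give a generic product structure to varieties with one permutable index and to varieties with general linear symmetry, respectively. We assume neither algebraicity nor these symmetries. Closest in form are the representations of exchangeable random arrays by Hoover (1979) and Aldous (1981), and of contractable arrays by Kallenberg (1992). Our theorem is an analogue of these in which dimension replaces probability. The device of conditioning on additional indices comes from that literature, although we use none of its theorems.

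Section 2 gives the setting. Section 3 states the main theorem and the lemmas behind it, and Section 4 treats identifiability. Applications follow in Section 5 and a discussion in Section 6. All proofs are in the Appendix.

## 2 Collapsing invariant models

### 2.1 Scales, cuts and Möbius parameters

Let $Y_V=(Y_v)_{v\in V}$ be a finite vector of categorical variables, observed in each of finitely many strata $z$. A *table* is the collection of its distributions in the strata. There may be a single stratum, and strata are never merged.

The set $V$ is partitioned into *scales*. The $p_s$ variables of scale $s$ share the levels $0,\dots,k_s$ and are always collapsed together. Usually every variable has its own scale, whereas $p_s>1$ arises with square tables and repeated measurements.

Each scale is either nominal or ordinal and has $k_s$ *cuts*, numbered $1,\dots,k_s$.

- On a nominal scale, cut $i$ is the set of levels $\{i\}$. Removing it merges level $i$ with the baseline $0$.
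- On an ordinal scale, cut $i$ is the set $\{i,\dots,k_s\}$. Removing it merges levels $i-1$ and $i$.

In both cases the remaining cuts describe the same events as before. Removing all cuts of a scale marginalizes over its variables.

We write $K$ for the set of all cuts, those of different scales being distinct, and call $\tau(K)=(k_s)$ its *format*. Every $S\subseteq K$ is the cut set of a collapsed table. Cut sets of equal format are identified through the unique bijection that preserves scales and order. Extending the terminology of Roverato (2013), we call $J\subseteq K$, and also its format, *primary* if it has at most $p_s$ cuts on every scale $s$.

For $\emptyset\ne U\subseteq V$ and a choice of a cut $j_v$ for each $v\in U$, the *Möbius parameter* is
$$\mu^{j_U}(z)=\operatorname{pr}(Y_v\in j_v\text{ for all }v\in U\mid z).$$
These are affine coordinates for the table; see Drton (2009) for nominal cuts and Ponce Carrión and Sullivant (2024) for cumulative ones. For primary $J$, let $x_J$ be the vector of all $\mu^{j_U}(z)$ with $\{j_v:v\in U\}=J$, so that $x_\emptyset$ is empty. A table is then an array $x=(x_J)$, and collapsing it to $S$ is the restriction $x|_S=(x_J)_{J\subseteq S}$.

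### 2.2 Parametric models

A *parametric set* is the image $Z=\varphi(\Omega)$ of a nonempty connected open subset $\Omega$ of a Euclidean space under a real analytic map. Its dimension $d$ is the maximal rank of $\varphi$. The map need not be injective, and $Z$ may have singularities.

A subset of $Z$ is *null* if its $d$-dimensional Hausdorff measure is zero. For parametric sets we write $Z\approx Z'$ if they have the same dimension and differ by a null set. On a manifold, "null" and "almost all" refer to Lebesgue measure in charts.

**Lemma 2.1.** *Let $Z=\varphi(\Omega)$ be a parametric set and $T$ a linear map.*

*(i) The Hausdorff dimension of $Z$ is $\dim Z$, and $A\subseteq Z$ is null if and only if $\varphi^{-1}(A)$ is null.*

*(ii) A set $A\subseteq T(Z)$ is null if and only if $Z\cap T^{-1}(A)$ is null. Hence $T$ maps any set containing almost all of $Z$ onto a set containing almost all of $T(Z)$, and $Z\approx Z'$ implies $T(Z)\approx T(Z')$.*

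*Proof.* See the Appendix.

**Definition 2.1.** A *parametric model* $M$ specifies, for every format, a parametric set $M(K)=\varphi_K(\Omega_K)$ of tables, whose dimension we denote by $d(K)$. It is *collapsing invariant* if $M(K)|_S\approx M(S)$ whenever $S\subseteq K$.

For nominal scales we ask only for invariance under merging into the baseline. Models that are invariant under arbitrary merging, such as latent class models, are therefore included.

## 3 Dichotomization invariant parameterizations

**Definition 3.1.** A *dichotomization invariant parameterization* of $M$ consists of

- an analytic manifold $\Lambda_\tau$ for every primary format $\tau$, with at most countably many components, all of the same finite dimension;
- for every format, an open set $D(K)$ of arrays $\theta=(\theta^J)$, where $J\subseteq K$ is primary and $\theta^J\in\Lambda_{\tau(J)}$;
- analytic maps $\psi_K$ from $D(K)$ to the tables with cut set $K$.

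Writing $\theta|_S=(\theta^J)_{J\subseteq S}$, we require the following for all $S\subseteq K$.

(i) For almost all $\theta\in D(K)$ the table $\psi_K(\theta)$ lies in $M(K)$, and almost all of $M(K)$ is obtained in this way.

(ii) The map $\theta\mapsto\theta|_S$ sends $D(K)$ into $D(S)$, and onto almost all of it.

(iii) $\psi_K(\theta)|_S=\psi_S(\theta|_S)$.

Thus collapsing deletes the parameters that involve a removed cut and leaves the others unchanged. Taking $S=J$ in (iii) gives
$$x_J=G_{\tau(J)}\big(\theta^L:L\subseteq J\big)\tag{1}$$
for finitely many analytic *links* $G_\tau$, which are the same for all cuts and all numbers of levels. The openness of $D(K)$ is essential, since without it one could take $\theta^J=x_J$.

**Example 3.1** (*Bi-directed graph models*). Let every variable have its own nominal scale. The LML parameter is
$$\gamma^{j_U}=\sum_{\emptyset\ne E\subseteq U}(-1)^{|U\setminus E|}\log\mu^{j_E}.$$
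A bi-directed graph model is given by $\gamma^{j_U}=0$ for all disconnected $U$ (Roverato, 2013). Here $\theta^J=\gamma^{j_U}$ when $J=\{j_v:v\in U\}$ with $U$ connected, and the other manifolds $\Lambda_\tau$ are points.

Our main result is the following.

**Theorem 3.1.** *A parametric model is collapsing invariant if and only if it has a dichotomization invariant parameterization. If $M(K)|_S=M(S)$ holds exactly for all $S\subseteq K$, the parameterization can be chosen with $\psi_K(D(K))\subseteq M(K)$.*

The components of $\Lambda_\tau$ label the branches of implicitly defined functions. For most models in use, a single branch determines the model. To state this we use the structure $\mathbb R_{\mathrm{an},\exp}$ of van den Dries and Miller (1994). Every set or map described by finitely many arithmetic operations, exponentials, logarithms and inequalities is definable in it.

**Corollary 3.2.** *Let $M$ be collapsing invariant, with every $\varphi_K$ definable in $\mathbb R_{\mathrm{an},\exp}$. One can choose the parameterization, and one connected component $D^\circ(\tau)$ of $D(\tau)$ for each primary format, with the following property. For every $K$, the tables $\psi_K(\theta)$ with $\theta|_J\in D^\circ(\tau(J))$ for all primary $J$ include a non-null part of $M(K)$.*

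*Proof.* See the Appendix, for both results.

By Lemma 2.1, an analytic identity that holds on a non-null part of $M(K)$ holds on all of it. So one system of links with connected domains determines the equality constraints of the model on all tables.

We now give the three lemmas on which Theorem 3.1 rests. They require arrays more general than tables. An *array model* $X$ specifies for every format a parametric set $X(K)$ of arrays $(x_J)$, indexed by the primary $J\subseteq K$. The length of the vector $x_J$ depends only on $\tau(J)$, and $X(K)|_S\approx X(S)$. The model has *width at most $w$* if $x_J$ is empty for $|J|>w$. Definition 3.1 applies unchanged to array models.

For a family $\mathcal A$ of entries, or of their coordinates, let $r(\mathcal A)$ be the dimension of the projection of $X(K)$ on $\mathcal A$. Put $r(\mathcal A\mid\mathcal B)=r(\mathcal A,\mathcal B)-r(\mathcal B)$. By Lemma 2.1, these numbers are unchanged when $K$ is enlarged or the cuts involved are relabelled in an order-preserving way. At almost every point of the parameter domain they are simultaneously the ranks of the corresponding families of differentials. Therefore
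$$r(\mathcal A,\mathcal A'\mid\mathcal B)=r(\mathcal A'\mid\mathcal B)+r(\mathcal A\mid\mathcal A',\mathcal B),\qquad 0\le r(\mathcal A\mid\mathcal B,\mathcal C)\le r(\mathcal A\mid\mathcal B).\tag{2}$$
Applying the identity with and without $\mathcal C$, and comparing the summands, gives
$$r(\mathcal A,\mathcal A'\mid\mathcal B,\mathcal C)=r(\mathcal A,\mathcal A'\mid\mathcal B)\ \Longrightarrow\ r(\mathcal A\mid\mathcal A',\mathcal B,\mathcal C)=r(\mathcal A\mid\mathcal A',\mathcal B).\tag{3}$$

**Definition 3.2.** An array model is *free* if, for every $K$,
$$\dim X(K)=\sum_{J\subseteq K\text{ primary}}r(x_J\mid x_L,\ L\subsetneq J).$$

By (2) the left side never exceeds the right. Equality fails when an entry is constrained by entries at other cuts. The first lemma shows where such constraints can be detected.

Let $X$ have width at most $w\ge1$, and let $\tau$ be a primary format with $w$ cuts in total. Define
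$$\lambda_\tau=\min\, r(x_J\mid x_L,\ L\subseteq K,\ L\ne J),\tag{4}$$
the minimum being over all $K$ and all $J\subseteq K$ of format $\tau$. List $J=\{i_1,\dots,i_w\}$ scale by scale, in increasing order within each scale. A *grid through $J$* is given by disjoint sets of cuts $A_l\ni i_l$. Each $A_l$ lies in one scale, and precedes $A_{l+1}$ if the two lie in the same scale. The members of the grid are the sets $\{a_1,\dots,a_w\}$ with $a_l\in A_l$.

**Lemma 3.3.** *There is an $m$ such that, for every grid $\mathcal G$ through $J$ in which each $i_l$ is preceded by at least $m$ elements of $A_l$,*
$$r(x_J\mid x_L,\ L\in\mathcal G\setminus\{J\})=\lambda_\tau.\tag{5}$$

The second lemma adds entries of lower order until the array model becomes free. On a common scale, a fixed set of additional cuts is not enough. For instance, an entry indexed by three cuts may depend only on the outer two, and it can then be recovered only through a cut lying between them. We therefore give every cut its own block of additional cuts.

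**Lemma 3.4.** *Let $X$ have width at most $w$. There is a free array model $W$ of width at most $w$, with entries $y_J$ containing $x_J$ as subvectors, such that the projection of $W(K)$ on these subvectors is $X(K')|_K$ for some $K'\supseteq K$. For $|J|=w\ge1$ one has $y_J=x_J$ and $r(y_J\mid y_L,\ L\subsetneq J)=\lambda_{\tau(J)}$.*

**Lemma 3.5.** *A free array model $W$ has a dichotomization invariant parameterization in which every $\psi_K$ is an injective immersion with values in $W(K)$. The parameter $\theta^J$ consists of an integer label and $r(y_J\mid y_L,\ L\subsetneq J)$ coordinates of $y_J$, selected according to the label.*

*Proof.* See the Appendix, for all three lemmas.

## 4 Identifiability

The parameters in Theorem 3.1 may be redundant. By contrast, each LML parameter can be computed from its own dichotomized table. Whether this stronger property can be achieved depends only on the degrees of freedom.

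**Theorem 4.1.** *Let $M$ be collapsing invariant, with every variable on its own scale. Then $M$ has a dichotomization invariant parameterization with all $\psi_K$ one-to-one if and only if $d(K)$ is an affine function of each $k_v\ge0$ when the others are held fixed. In that case $\theta^J$ is a function of the dichotomized marginal table $x|_J$.*

Models with regression or association parameters shared by all cuts need not satisfy this condition. Let $d_1(K)$ be the dimension of the projection of $M(K)$ on the collection of all one-way margins. We say that $M$ has *bounded association* if $d(K)-d_1(K)$ is bounded.

**Theorem 4.2.** *Let $M$ be collapsing invariant with bounded association. There are nonnegative integers $m$, $c$ and $\lambda_s$ such that*
$$d(K)=c+\sum_s\lambda_sk_s\qquad\text{whenever all }k_s\ge m.\tag{6}$$
*Moreover, $M$ has a dichotomization invariant parameterization in which $\theta^\emptyset$ has dimension $c$, the parameter of each cut of scale $s$ has dimension $\lambda_s$, and all other parameters are discrete labels. For every $K$ the map $\psi_K$ has rank $d(K)$ almost everywhere. In particular, the parameters are locally identifiable almost everywhere when all $k_s\ge m$.*

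*Proof.* See the Appendix, for both theorems.

Without an assumption of this kind, redundancy can be unavoidable.

**Example 4.1** (*Additive LML interactions*). For two variables on separate nominal scales, consider the positive tables with $\gamma^{\{i,j\}}=\alpha_i+\beta_j$. Multiplying all one-way Möbius parameters by $t\in(0,1]$ preserves positivity, and a small $t$ produces positivity along any compact path of parameter values. So the parameter domain is connected. The model is invariant, because a new level can be added with a sufficiently negative score and a small probability.

For $k_1,k_2\ge1$ the dimension is $2k_1+2k_2-1$. A parameterization that is locally identifiable on all large tables would therefore need a parameter $\theta^\emptyset$ of dimension $-1$.

## 5 Applications

### 5.1 Regression for an ordinal response

A model for a single response always has bounded association. This gives a converse to the invariance property of cumulative link models.

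**Corollary 5.1.** *Let $M$ be a parametric model for one ordinal response that is invariant under merging adjacent levels. There is one analytic function $G$ such that, for every $k$ and up to null sets, the model is*
$$\operatorname{pr}(Y\ge i\mid z)=G_z(\theta,\alpha_i),\qquad i=1,\dots,k,$$
*with $(\theta,\alpha_1,\dots,\alpha_k)$ ranging over an open set. Merging two levels deletes one $\alpha_i$. Let $c$ and $\lambda$ be the dimensions of $\theta$ and $\alpha_i$. For $k\ge c$ the model has dimension $c+\lambda k$, and the parameters are locally identifiable almost everywhere.*

*Proof.* See the Appendix.

**Example 5.1** (*Graded severity cont.*). With two groups, $\lambda\le2$, and $\lambda=2$ means that there are no equality constraints. If $\lambda=1$, the points
$$(u_i,v_i)=\big(\operatorname{pr}(Y\ge i\mid z=1),\ \operatorname{pr}(Y\ge i\mid z=2)\big)$$
lie on a curve from a $c$-parameter family, as in parametric ROC analysis.

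The bound $k\ge c$ is sharp. Take $v_i=u_i+u_i(1-u_i)f(u_i)$, where $f$ is a polynomial of degree less than $c$ with small coefficients. This model is invariant and has dimension $k+\min(k,c)$.

### 5.2 Association in two-way tables

**Corollary 5.2.** *Let $M$ be a collapsing invariant parametric model for two variables and one stratum.*

*(i) If the scales are separate, exactly one of the following holds.*

- *For every format $d(K)=d_1(K)+k_1k_2$, so that only the margins are subject to equality constraints.*
- *$d(K)=O(k_1+k_2)$ and, up to null sets and the choice of an analytic branch, $\mu^{\{i,j\}}=G(\theta,\alpha_i,\beta_j)$ with $\theta$, $\alpha_i$ and $\beta_j$ of fixed finite dimensions.*

*(ii) If the scale is common, then $d(K)=\lambda\binom k2+O(k)$ with $\lambda\in\{0,1,2\}$.*

*Proof.* See the Appendix.

Thus a single equality constraint on the association, in a table of any size, forces a model of row and column scores. If the margins are unrestricted and the association is bounded, the proof of Theorem 4.2 takes the marginal probabilities themselves as scores, which is the form of a parametric copula model. The three cases in (ii) are attained by independence, symmetry and marginal homogeneity.

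The connectedness in Definition 2.1 matters here. Consider the positive nominal tables whose nonzero interactions $\gamma^{\{i,j\}}$ form a bipartite graph without four-cycles. This union of LML models is collapsing invariant. For $k_1=k_2=k$, the largest such graph has of the order of $k^{3/2}$ edges (Kővári et al., 1954), so neither alternative in (i) holds.

## 6 Discussion

Theorem 3.1 shows that dichotomization invariance, first noticed as a property of one parameterization, characterizes the parametric models that survive collapsing. A search for parsimonious invariant submodels may therefore be confined to links of the form (1). The collapsing operation determines the dichotomizations to be used. Baseline indicators serve for merging into a baseline. For ordinal variables, cumulative indicators serve for every invariant model and no baseline has to be chosen.

The result has limits. It makes no claim about the exceptional null set, which may contain singular points of statistical interest. The parameters are in general variation dependent, and the links are not unique. We have not shown that links with connected domains can cover almost all of a model, since Corollary 3.2 gives only a non-null part. It would also be useful to describe the redundancy that remains when neither Theorem 4.1 nor Theorem 4.2 removes it. In Example 4.1 it is the translation $(\alpha_i,\beta_j)\mapsto(\alpha_i+t,\beta_j-t)$.

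## Appendix A. Proofs

### Proof of Lemma 2.1

Let $d=\dim Z$. Since $\varphi$ is analytic and $\Omega$ is connected, the set $\Omega^\circ$ where $\varphi$ has rank $d$ is open and has null complement. A smooth map sends the set where its rank is less than $d$ to a set of zero $d$-dimensional Hausdorff measure (Federer, 1969, Theorem 3.4.3). The set $\Omega^\circ$ is covered by countably many charts, in each of which $\varphi$ is a coordinate projection onto an embedded $d$-dimensional manifold. Fubini's theorem gives (i).

The first assertion of (ii) follows by applying (i) to $\varphi$ and to $T\circ\varphi$. If $Z_1$ is almost all of $Z$, that assertion shows that $T(Z)\setminus T(Z_1)$ is null. If $Z\approx Z'$, then $T(Z\cap Z')$ is almost all of both $T(Z)$ and $T(Z')$, which therefore have the same dimension. ∎

### Proof of Lemma 3.3

We first find some grid satisfying (5). Take $K$ and $J$ attaining the minimum in (4). Replace each $i_l$ by a set $A_l$ of $n$ consecutive cuts, keeping the cuts of $K\setminus J$, and let $\mathcal G$ be the resulting grid. For $J'\in\mathcal G$, let $\mathcal B(J')$ consist of the nonempty entries $x_L$ with $L\subseteq(K\setminus J)\cup J'$ and $L\neq J'$. By relabelling, $r(x_{J'}\mid\mathcal B(J'))=\lambda_\tau$.

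Each such $L$ has at most $w$ elements and differs from $J'$, so it meets at most $w-1$ of the sets $A_l$. The union of all the $\mathcal B(J')$ thus has $O(n^{w-1})$ entries. By (2),
$$r(x_{J'},\ J'\in\mathcal G)\le\lambda_\tau n^w+O(n^{w-1}).$$
For large $n$ this is less than $(\lambda_\tau+1)n^w$. Adding the entries of the grid one at a time, we find one whose rank given its predecessors is at most $\lambda_\tau$. By (2) and (4), its rank given all other members equals $\lambda_\tau$. Call this member $J$, so that (5) holds. Again by (2) and (4), it continues to hold if the grid is enlarged.

We next remove the cuts of $A_l$ that follow $i_l$, holding the other sets fixed. For $a\in A_l$, call the family of grid entries whose index contains $a$ a slab. By relabelling, the rank $e(t)$ of a union of $t$ slabs depends only on $t$. It is defined for all $t$, since $A_l$ can be enlarged. By (2), the differences $e(t+1)-e(t)$ are nonincreasing nonnegative integers, so they are constant from some $t_0$ on.

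Add $t_0$ cuts at the beginning of $A_l$. The rank of the slab of $i_l$ given the earlier slabs then equals its rank given all other slabs. By (3), the later slabs can be deleted without affecting (5).

Doing this for $l=1,\dots,w$ gives a grid satisfying (5) in which each $i_l$ is the last element of $A_l$. Let $m$ be the largest size of its sets. Every grid as in the statement contains a copy of this one. ∎

### Proof of Lemma 3.4

For $m\ge0$, form $K^{[m]}$ from $K$ by inserting $m$ *initial* cuts at the beginning of every scale and $m$ new cuts immediately after every $i\in K$. The *block* of $i$ consists of $i$ and these $m$ cuts. For $S\subseteq K$, we regard $S^{[m]}$ as the subset of $K^{[m]}$ made up of the initial cuts and the blocks of $S$. Note that
$$(K^{[m']})^{[m]}=K^{[m'']},\qquad m''+1=(m+1)(m'+1),$$
compatibly with subsets and with the inclusion of $K$.

Say that $W$ is *derived* from $X$ if, for some $m$, each $y_J$ is a list of entries $x_L$ with $L\subseteq J^{[m]}$, chosen by a rule depending only on $\tau(J)$, and $W(K)$ is the corresponding linear image of $X(K^{[m]})$. Such a $W$ is an array model by Lemma 2.1, and derivation is transitive. We prove the lemma, with $W$ derived from $X$, by induction on $w$. For $w=0$ take $W=X$.

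Let $w\ge1$, and choose $m$ as in Lemma 3.3 for all primary formats of size $w$. Define a derived model $X'$ of width at most $w-1$ by letting $x'_J$, for primary $J$ with $|J|<w$, list all $x_L$ with $L\subseteq J^{[m]}$. By induction there is a free model $W'$ of width at most $w-1$, derived from $X'$ through some $m'$, whose entry $y'_J$ contains $x'_J$. Define $W(K)$ as the image of $X((K^{[m']})^{[m]})$ with entries
$$y_J=y'_J\quad(|J|<w),\qquad y_J=x_J\quad(|J|=w).$$

Fix a primary $J=\{i_1,\dots,i_w\}\subseteq K$ of format $\tau$. Every $x_L$ listed in an entry of $W'$ has $L\subseteq H^{[m]}$ for some $H\subseteq K^{[m']}$ with $|H|<w$. Since $J$ meets $w$ different blocks, $L\ne J$. Hence (4) gives
$$r(y_J\mid\text{all other entries of }W(K))\ge\lambda_\tau.\tag{7}$$

For the opposite bound, construct a grid inside $J^{[m]}$. If $i_l$ is the first cut of $J$ on its scale, let $A_l$ consist of $i_l$ and the $m$ initial cuts of that scale. Otherwise let $A_l$ consist of $i_l$ and the $m$ new cuts in the block of $i_{l-1}$.

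Let $L=\{a_1,\dots,a_w\}\ne J$ be a member of this grid, and let $l$ be the largest index with $a_l\ne i_l$. The block of $i_l$ could meet $L$ only if $a_l=i_l$ or $a_{l+1}\ne i_{l+1}$, and neither is the case. So $L\subseteq(J\setminus\{i_l\})^{[m]}$. Therefore $x_L$ is listed in $x'_{J\setminus\{i_l\}}$, and hence in $y_{J\setminus\{i_l\}}$. Lemma 3.3 now gives
$$r(y_J\mid y_L,\ L\subsetneq J)\le\lambda_\tau.\tag{8}$$

By (2), equality holds in (7) and (8), and for every intermediate conditioning family. Adding the entries with $|J|=w$ one at a time yields
$$\dim W(K)=\dim W'(K)+\sum_{|J|=w}\lambda_{\tau(J)}.$$
Since $W'$ is free, so is $W$. ∎

### Proof of Lemma 3.5

Let $J$ be primary of format $\tau$, and put $\ell_\tau=r(y_J\mid y_L,\ L\subsetneq J)$. Let $\partial$ be the projection of $W(J)$ that omits $y_J$. Near almost every point of its parameter domain, the image in $W(J)$ is an embedded manifold on which $\partial$ has constant rank $\dim W(J)-\ell_\tau$. We may then select $\ell_\tau$ coordinates of $y_J$ that, together with $\partial$, give an injective immersion of a smaller piece of this manifold.

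Thus almost all of $W(J)$ is covered by sets $Z_{\tau,1},Z_{\tau,2},\dots$ of the following kind. Each $Z_{\tau,n}$ is the graph, over a closed ball, of a function analytic on a neighbourhood of that ball. It comes with a selection $P_{\tau,n}$ of $\ell_\tau$ coordinates of $y_J$ such that $(\partial,P_{\tau,n})$ is an injective immersion on the larger graph.

Put $\Lambda_\tau=\mathbb N\times\mathbb R^{\ell_\tau}$. Consider the arrays $y$ on $K$ such that $y|_J\in\bigcup_nZ_{\tau(J),n}$ for every primary $J$. For these, define $\chi(y)=(\theta^J)$ by
$$\theta^J=(n,\ P_{\tau(J),n}\,y_J),\qquad n=\min\{n':y|_J\in Z_{\tau(J),n'}\}.$$
The map $\chi$ commutes with restriction. It is injective, because $\theta^J$ and the entries $y_L$ with $L\subsetneq J$ determine $y_J$.

Write $W(K)=\varphi(\Omega)$. By Lemma 2.1, $\chi\circ\varphi$ is defined almost everywhere. The preimage of $Z_{\tau,n}$ under an analytic map is locally described by finitely many analytic equations and inequalities, so its boundary is null. Hence there is an open set $\Omega^\circ$ with null complement on which all labels are locally constant and $\varphi$ has rank $\dim W(K)$.

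On $\Omega^\circ$ the map $\chi\circ\varphi$ is analytic. Suppose its derivative annihilates a tangent vector. By induction on $|J|$ and the immersion property, the derivative of every $y_J$ annihilates that vector too. So $\chi\circ\varphi$ has rank $\dim W(K)$. By freeness this equals $\sum_J\ell_{\tau(J)}$, and therefore $\chi\circ\varphi$ is a submersion.

It follows that $D_0(K)=\chi(\varphi(\Omega^\circ))$ is open. The inverse $\psi_K$ of $\chi$ on $D_0(K)$ is locally the composition of $\varphi$ with an analytic section of $\chi\circ\varphi$. It is thus an injective analytic immersion onto almost all of $W(K)$, and null sets correspond under it.

Finally, put
$$D(K)=\{\theta:\ \theta|_S\in D_0(S)\text{ for all }S\subseteq K\}.$$
This set is open, and restriction maps it into $D(S)$. By Lemma 2.1, almost every $y\in W(K)$ satisfies $y|_S\in\psi_S(D_0(S))$ for all $S$. Hence $D(K)$ is almost all of $D_0(K)$, which gives (i) of Definition 3.1. Condition (iii) holds because $\chi$ is injective and commutes with restriction. By (iii) and Lemma 2.1, $\psi_S(D(K)|_S)$ is almost all of $W(S)$, which gives (ii). ∎

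### Proof of Theorem 3.1

A collapsing invariant model is an array model of width at most $|V|$. Apply Lemma 3.4, parameterize $W$ by Lemma 3.5, and compose with the projection $(y_J)\mapsto(x_J)$. Conditions (ii) and (iii) are preserved. The projection of $W(K)$ is $M(K')|_K\approx M(K)$, so (i) follows from Lemma 2.1. Under exact invariance this projection equals $M(K)$.

Conversely, suppose a dichotomization invariant parameterization is given. The rank of $\psi_K$ never exceeds $d(K)$, since on an open set of larger constant rank the preimage of $M(K)$ would be null. The argument for Lemma 2.1 then shows that removing a null set from $D(K)$ changes its image only by a set of zero $d(K)$-dimensional measure.

Let $E$ be the set of $\theta\in D(K)$ with $\psi_K(\theta)\in M(K)$ and $\psi_S(\theta|_S)\in M(S)$. It is almost all of $D(K)$. By (ii) and Fubini's theorem, $E|_S$ is almost all of $D(S)$. Therefore the set $\psi_K(E)|_S=\psi_S(E|_S)$ is almost all of $M(K)|_S$, by Lemma 2.1, and also almost all of $M(S)$. Hence $M(K)|_S\approx M(S)$. ∎

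### Proof of Corollary 3.2

Every set definable in $\mathbb R_{\mathrm{an},\exp}$ is a finite union of analytic cells (van den Dries and Miller, 1994). In particular, it has finitely many components and a null boundary.

In the proof of Lemma 3.5, decompose $W(J)$ into cells with the coordinates of $y_J$ placed last, and take the cells of full dimension as the sets $Z_{\tau,n}$. By Lemma 2.1, each projects under $\partial$ onto a cell of dimension $\dim\partial W(J)$. So exactly $\ell_\tau$ of its free coordinates belong to $y_J$, and these serve as $P_{\tau,n}$. The rest of that proof is unchanged, with $\Omega^\circ$ taken to be the largest open set having the stated properties. There are now finitely many labels, and every $D(K)$ is definable.

For $\theta\in D(K')$, colour each primary $J\subseteq K'$ by the component of $D(\tau(J))$ containing $\theta|_J$. By the product Ramsey theorem (Graham et al., 1990), if $K'$ has enough cuts on every scale, it contains a set of any prescribed format on which the colour of $J$ depends only on $\tau(J)$. There are finitely many assignments of colours to primary formats. One of them therefore occurs for arbitrarily large formats, and by restriction for all formats.

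Let this assignment define the components $D^\circ(\tau)$. The parameters in the statement then form a nonempty open subset of $D(K)$. Its image in $W(K)$ is non-null, and by Lemma 2.1 so is its projection. ∎

### Proof of Theorem 4.1

An injective analytic map is an immersion almost everywhere. If every $\psi_K$ is one-to-one, it follows that
$$d(K)=\dim D(K)=\sum_{U\subseteq V}\dim\Lambda_U\prod_{v\in U}k_v,$$
where $U$ also denotes the format with one cut for each of its variables. This is affine in each $k_v$.

For the converse it suffices, by Lemma 3.5, to show that $M$ is free. Let $J$ be primary with $w\ge1$ cuts. Define $\lambda_{\tau(J)}$ by (4) for the array model obtained from $M$ by discarding entries with more than $w$ cuts. By Lemma 3.3, the minimum is attained on a set $K$ that has cuts only on the scales met by $J$.

Fix such a scale $v$, and let $i$ be its cut in $J$. Let $\mathcal B$ consist of the entries involving no cut of $v$. Since $d$ is affine in $k_v\ge0$, the family of entries involving $i$ has the same rank given $\mathcal B$ as given all entries not involving $i$. By (3), the other cuts of $v$ can be removed from $K$ without changing the conditional rank of $x_J$.

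Repeating this for every scale gives $\lambda_{\tau(J)}=r(x_J\mid x_L,\ L\subsetneq J)$. So conditioning also on other entries with at most $w$ cuts does not lower this rank. Adding the entries of any table in order of increasing $|J|$ proves freeness. The last assertion follows from $\theta|_J=\psi_J^{-1}(x|_J)$. ∎

### Proof of Theorem 4.2

*The dimension.* Let $a_i$ be the vector of one-way Möbius parameters at cut $i$, and $a_S=(a_i)_{i\in S}$. The increase in $d_1$ caused by adding a cut $i$ of scale $s$ to $S$ is $r(a_i\mid a_S)$. It depends only on $s$ and $\tau(S)$, and is nonincreasing in $\tau(S)$. So it has a constant value $\lambda_s$ once $S$ has at least $m$ cuts on every scale, for some $m$. Call such sets *large*, and write $\lambda(S)$ for the sum of the numbers $\lambda_s$ over the cuts of $S$.

If $S$ is large and $S'$ is disjoint from $S$, then
$$r(a_{S'}\mid x|_S)=\lambda(S').\tag{9}$$
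The inequality $\le$ follows from (2). For the reverse, take $n$ disjoint copies of $S'$, all in the same position relative to $S$. The rank of all one-way parameters is then at least $n\lambda(S')$ and at most $d(S)+n\,r(a_{S'}\mid x|_S)$. Let $n$ tend to infinity.

By (9), $d(K)-\lambda(K)$ is nondecreasing on large sets. It is bounded, because $d_1(K)-\lambda(K)$ is constant there. After increasing $m$ it is a constant $c$, which proves (6). Together with (9) this gives
$$r(x|_K\mid x|_S,\ a_{K\setminus S})=0\qquad\text{for large }S\subseteq K.\tag{10}$$

*A first parameterization.* Let $R$ consist of $m+1$ cuts on every scale, placed before those of $K$. Let $W(K)$ be the image of $M(R\cup K)$ with entries $y_\emptyset=x|_R$ and $y_J=x_J$ for $\emptyset\ne J\subseteq K$. By (9) and (10), $\dim W(K)=d(R)+\lambda(K)$. The summands in Definition 3.2 are $d(R)$ for the empty set, $\lambda_s$ for a single cut of scale $s$, and zero otherwise. So $W$ is free.

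Lemma 3.5, followed by projection, gives a parameterization $\psi_K$ of $M$. It has rank $d(K)$ almost everywhere, because its composition with the submersion $\chi\circ\varphi$ does. It has all the required properties, except that $\theta^\emptyset$ is a local coordinate for $x|_R$ and has dimension $d(R)=c+\lambda(R)$.

*The redundant directions.* For $i\in R$ of scale $s$, let $N_i$ be the kernel of the derivative of $\theta^\emptyset\mapsto x|_{R\setminus\{i\}}$. On an open set with null complement it has dimension $\lambda_s$ by (6), and the derivative of $a_i$ is injective on it by (10). The derivatives of the other $a_{i'}$ vanish on $N_i$. Hence the sum $N=\sum_{i\in R}N_i$ is direct and has codimension $c$.

In the same way, at almost every point, the tangent vectors to $M(R\cup K)$ that fix all entries not involving $i$ form a space of dimension $\lambda_s$ on which the derivative of $a_i$ is injective. This space therefore maps onto $N_i$. Its vectors fix $x|_K$, and so they fix every parameter other than $\theta^\emptyset$. Hence the derivative of $\psi_K$ in $\theta^\emptyset$ annihilates $N$, for every $K$.

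For large $K$, (6) shows that the kernel of the derivative of $\psi_K$ is exactly $N$ on an open set with null complement. Fix the other parameters and apply the constant rank theorem. Near almost every $\theta^\emptyset$ we obtain analytic coordinates $(u,u')$, with $u\in\mathbb R^c$, in which $N$ is spanned by the directions of $u'$. In these coordinates every $\psi_K$ has zero derivative in $u'$.

*Removing them.* Cover almost all of $D(\emptyset)$ by countably many disjoint open sets carrying such coordinates. For each nonzero primary format $\tau$, cover almost all of $D(\tau)$ by countably many disjoint open coordinate boxes. On each box the link $G_\tau$ does not depend on $u'$.

Replace $\theta^\emptyset$ by $u$ and the number of its open set. Append to every other $\theta^J$ the number of the box containing $\theta|_J$. This change of parameters is defined on an open subset of $D(K)$ with null complement. It is a submersion and commutes with restriction, and $\psi_K$ factors analytically through it. Its images are the required domains. ∎

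### Proof of Corollary 5.1

Here $d=d_1$, and primary sets have at most one cut, so Theorem 4.2 gives the representation. The differences $d(k+1)-d(k)$ are nonincreasing with limit $\lambda$. The integer $d(k)-\lambda k$ therefore starts at $0$ and increases strictly until it reaches $c$, which takes at most $c$ steps. For $k\ge c$, the rank $d(k)$ of $\psi_K$ thus equals the number of parameters. ∎

### Proof of Corollary 5.2

There is one primary format $\tau$ of size two. Let $\lambda=\lambda_\tau$ as in (4), and let $n(K)$ be the number of subsets of $K$ of that format. By (2), (4) and Lemma 3.4,
$$d_1(K)+\lambda\,n(K)\le d(K)\le\dim W(K)=\lambda\,n(K)+O(|K|).$$

For separate scales $x_J$ is a scalar, so $\lambda\le1$, and $n(K)=k_1k_2$. If $\lambda=1$, the lower bound is attained, since the table has only $k_1k_2$ coordinates besides its margins. If $\lambda=0$, Lemma 3.5 makes $\theta^{\{i,j\}}$ a discrete label, and (1) is the stated representation.

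For a common scale $x_J$ has two coordinates and $n(K)=\binom k2$, which gives (ii). ∎
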